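# Multifidelity Monte Carlo estimation with nearly optimal costs for a class of nonlinear elliptic systems in rough media

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost bounds of multifidelity and multilevel Monte Carlo estimation deteriorate when the costs of the models grow faster than the variances of their differences decay. This is typical of nonlinear equations in rough media. We consider quasilinear elliptic systems with zero boundary values on a cube in any fixed dimension $n$. The random material law is uniformly strongly monotone and Lipschitz continuous, Hölder differentiable in the gradient, and asymptotically linear, and it can be evaluated pointwise at unit costs. It may be discontinuous in space, provided that the gradient of the solution is bounded in $H^t$ in mean square for some $t\in(0,1/2)$. For Lipschitz integral outputs, we construct randomized low-fidelity models with which the multifidelity estimator achieves a mean-squared error of order $\epsilon$ with costs $\epsilon^{-1}\exp(C(\ln\ln\epsilon^{-1})^3)$. The exponent one is optimal and independent of $n$ and $t$. Estimators that read the material law on a fixed set of points need on the order of $\epsilon^{-n/(2t)}$ points or more in the worst case over the same class.

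**Keywords** multifidelity · multilevel · Monte Carlo · monotone operators · discontinuous coefficients · randomized Newton method · uncertainty quantification

## 1 Introduction

The material laws of composites are often nonlinear, discontinuous in space, and only partially known. If such a law is modeled as random, then one wants to estimate the expected output of a nonlinear partial differential equation (PDE) whose solutions have little regularity.

Multilevel Monte Carlo [10,12] and multifidelity Monte Carlo (MFMC) [22] reduce the costs of this task by combining models of different accuracy. Peherstorfer, Gunzburger, and Willcox [21] analyze MFMC for a hierarchy with bias rate $\alpha$, variance rate $\beta$, and cost rate $\gamma$. A mean-squared error (MSE) of order $\epsilon$ is reached with costs of order $\epsilon^{-1}$ if $\beta>\gamma$. If $\beta<\gamma$, the bound becomes $\epsilon^{-1-(\gamma-\beta)/(2\alpha)}$, as for multilevel Monte Carlo [6]. In a hierarchy of grids, the regularity limits $\beta$ and the space dimension drives $\gamma$, so that rough media lead to the unfavorable case; see, e.g., [3,5,6].

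MFMC does not require the low-fidelity models to be coarse-grid approximations. This raises the question of whether the unfavorable case is a property of the equation or only of the hierarchy. We answer it for strongly monotone elliptic systems on a cube, with a pointwise accessible law that is Hölder differentiable and asymptotically linear in the gradient, and with Lipschitz integral outputs. For any positive Sobolev regularity of the gradient and any dimension, we construct a hierarchy with $2\alpha=\beta=1$ for which every $\gamma>1$ is a cost rate. The resulting MFMC estimator has costs $\epsilon^{-1-o(1)}$.

Our models evaluate an approximate solution only at the points where it is needed, and they do so by recursive MFMC estimation. Each layer of the recursion multiplies the costs by an overhead, so the accuracy has to improve superlinearly from layer to layer. Newton's method does not provide this in rough media. It turns a small gradient error in $L^p$, $p>2$, into a much smaller error in $L^2$, and so the gain cannot be iterated. Such a norm gap is familiar from Newton methods in function spaces [28]. Our main step closes the gap. We use Newton's method only to compute local averages, and we recover the accuracy in $L^p$ by a sweep from coarse to fine scales that solves a new local problem on every scale.

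Earlier improvements of the rates rest on additional structure, such as mixed regularity [11], error expansions [24], smoothness that permits higher-order elements [17], or surrogates that improve at a given rate with training [20]. Randomized quadrature in finite element methods is studied in [16], where the full discrete system is still solved. Heinrich [13] determines the randomized complexity of linear elliptic problems with a fixed smooth operator. Sublinear algorithms for linear systems and their limits are discussed in [1], and [7] obtains a dimension-independent exponent for linear elliptic problems on a quantum computer. Closest to our work are multilevel Picard methods [14,15], which attain dimension-independent exponents for semilinear parabolic equations. There, the principal part is linear and supplies a stochastic representation. We are not aware of a comparable result for a principal part that is both nonlinear and discontinuous in space.

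Several of our tools are known. The fixed-point formulation is the one used in computational homogenization [19], and its contractivity in $L^p$ is the argument of Meyers [18]. Lemma 2 combines von Neumann–Ulam walks [8], squared-magnitude sampling [9,27], importance resampling [26], and the low rank of off-diagonal blocks, cf. [4]. Lemma 4 is a multilevel Picard step. Evaluation on demand follows local computation algorithms [23].

Section 2 states the assumptions and shows the limits of grid-based hierarchies. Section 3 constructs and analyzes the new models. Section 4 verifies the assumptions for a random composite, and Section 5 concludes.

## 2 Problem setup

Section 2.1 describes the class of problems and Section 2.2 the MFMC estimator. Section 2.3 gives lower bounds on the costs. Section 2.4 rewrites the PDE as a fixed-point equation.

### 2.1 Preliminaries

Let $\mathcal G=(0,1)^n$, let $Z$ be an input random variable, and let $A(Z,x,\cdot):\mathbb R^{\nu\times n}\to\mathbb R^{\nu\times n}$ be the material law at $x\in\mathcal G$. All given functions are jointly measurable, and we usually omit the argument $Z$. Let $u\in H_0^1(\mathcal G;\mathbb R^\nu)$ be the weak solution of

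$$-\nabla\cdot A(x,\nabla u(x))=0,\qquad x\in\mathcal G. \tag{1}$$

A right-hand side $\nabla\cdot F$ with bounded $F$ is included by adding $F$ to $A$. The output is

$$Q(Z)=\Phi\left(\int_{\mathcal G}G(x,u(x),\nabla u(x))\,\mathrm dx\right), \tag{2}$$

where $G$ takes values in $\mathbb R^d$ and $\Phi:\mathbb R^d\to\mathbb R$. The first assumption makes the problem well posed.

**Assumption 1** *There is a constant $\kappa\ge2$ such that, for all $Z,x,\xi,e$,*

$$(A(x,\xi+e)-A(x,\xi))\cdot e\ge\kappa^{-1}|e|^2. \tag{3}$$

*The functions $A(x,\cdot)$, $G(x,\cdot,\cdot)$, and $\Phi$ are $\kappa$-Lipschitz and bounded by $\kappa$ at the origin.*

The second assumption states that the law is nearly linear for very small and for very large increments.

**Assumption 2** *There are $\eta\in(0,1)$ and linear maps $A'(x,\xi)$ and $A_\infty(x)$ such that, for all $Z,x,\xi,e$,*

$$\begin{aligned}|A(x,\xi+e)-A(x,\xi)-A'(x,\xi)e|&\le\kappa|e|^{1+\eta},\\ |A(x,\xi+e)-A(x,\xi)-A_\infty(x)e|&\le\kappa|e|^{1-\eta}.\end{aligned} \tag{4}$$

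We assume no continuity in $x$, and the regularity in the next assumption may be arbitrarily low.

**Assumption 3** *There are $t\in(0,1/2)$ and $H\ge1$ with $\mathbb E\|\nabla u\|_{H^t(\mathcal G)}^2\le H^2$.*

**Assumption 4** *Drawing $Z$ or a uniform random number, an elementary operation on real numbers, and a point evaluation of $A,A',A_\infty,G$, or $\Phi$ each have unit costs.*

The letter $C$ denotes constants that depend only on $n,\nu,d,\kappa,\eta$. We write $a\lesssim b$ if $a/b$ is bounded by a constant that may also depend on $t$. An estimator $\widehat Q$ of $\mathbb E[Q(Z)]$ has MSE $e(\widehat Q)$ and costs $c(\widehat Q)$. As in [21], the threshold $\epsilon$ refers to the MSE and not to its square root.

### 2.2 Multifidelity Monte Carlo estimation

Let $Y_0,\dots,Y_L$ be square-integrable functions of a common random input, and set $Y_{-1}=0$. Let $\overline Y_{\ell,m}$ be the average of $Y_\ell$ over the first $m$ members of one sequence of independent inputs. We use the MFMC estimator with unit coefficients and $m_\ell=4^{L-\ell}$ samples,

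$$\widehat Y^{\mathrm{MF}}_L=\overline Y_{L,m_L}+\sum_{\ell=0}^{L-1}\left(\overline Y_{\ell,m_\ell}-\overline Y_{\ell,m_{\ell+1}}\right)=\sum_{\ell=0}^L\left(\overline Y_{\ell,m_\ell}-\overline Y_{\ell-1,m_\ell}\right). \tag{5}$$

It is unbiased for $\mathbb E[Y_L]$, and the triangle inequality gives

$$\mathrm{Var}[\widehat Y^{\mathrm{MF}}_L]^{1/2}\le\sum_{\ell=0}^L2^{\ell-L}\,\mathbb E\left[|Y_\ell-Y_{\ell-1}|^2\right]^{1/2}. \tag{6}$$

If an evaluation of $Y_\ell$ has costs $w_\ell\ge1$, then the costs of (5) are of order $\sum_\ell m_\ell w_\ell$.

We also use medians. If a real estimator meets an error bound with probability at least $3/4$, then by Hoeffding's inequality the median of $N$ independent copies meets it with probability at least $1-\mathrm e^{-N/8}$.

### 2.3 Lower bounds on the costs

Costs of order $\epsilon^{-1}$ are unavoidable. Take $A(x,\xi)=\xi-Z\nabla\varphi(x)$, with $Z\in\{0,1\}$ and a nonzero test function $\varphi$, and take $Q=\int|\nabla u|$. Then $Q$ is a multiple of $Z$, and estimating an unknown Bernoulli mean from $N$ draws has a worst-case MSE of order $1/N$.

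Grid-based models read the law at fixed quadrature nodes. The classical bump argument [2] shows that any combination of such models is much more expensive.

**Proposition 1** *Suppose that an estimator evaluates $A,A',A_\infty$ only at points $x$ in a deterministic set of $N$ points. For every $t\in(0,1/2)$, there is a problem that satisfies Assumptions 1–3 with constants independent of $N$ and for which $e(\widehat Q)\gtrsim N^{-2t/n}$.*

*Proof* Divide $\mathcal G$ into cubes of side $h=\lceil(2N)^{1/n}\rceil^{-1}$. At least half of the open cubes contain none of the points. Fix a nonzero $\varphi_0\in C_c^\infty(\mathcal G;\mathbb R^\nu)$ with $|\nabla\varphi_0|\le1$. Let $\varphi$ be the sum of $h^{1+t}\varphi_0((x-y)/h)$ over the lower corners $y$ of these cubes. Interpolation between $L^2$ and $H^1$ gives $\|\nabla\varphi\|_{H^t}\lesssim1$.

The laws $\xi$ and $\xi-\nabla\varphi(x)$ have the solutions $0$ and $\varphi$. The estimator has the same distribution for both laws, whereas the outputs $\int|\nabla u|$ differ by at least a constant times $h^t$. ∎

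### 2.4 Fixed-point formulation

After a dilation, we assume $\mathcal G=(0,1/2)^n$. Extend $u$ to the torus $\mathbb T=\mathbb R^n/\mathbb Z^n$ so that it is odd in each variable. For $x\in\mathcal G$ and a diagonal matrix $S$ with entries $\pm1$, set

$$A(Sx,\xi)=\det(S)\,A(x,\det(S)\,\xi S)\,S.$$

The extended law satisfies Assumptions 1–2. Equation (1) holds on $\mathbb T$, because $\sum_S\det(S)\varphi(S\,\cdot)$ vanishes on $\partial\mathcal G$ for every periodic test function $\varphi$. Since $t<1/2$, we have $\|\nabla u\|_{H^t(\mathbb T)}\lesssim\|\nabla u\|_{H^t(\mathcal G)}$. Distances between points and balls refer to the maximum norm from now on.

Let $P$ be the orthogonal projection in $L^2(\mathbb T;\mathbb R^{\nu\times n})$ onto the gradients of periodic functions. Define $B(x,\xi)=\xi-\kappa^{-3}A(x,\xi)$, and write $B(v)$ for $x\mapsto B(x,v(x))$. Then $\nabla u=PB(\nabla u)$. With $q_0=(1-\kappa^{-4})^{1/2}$, Assumption 1 gives $|B(x,0)|\le1$ and

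$$|B(x,\xi+e)-B(x,\xi)|\le q_0|e|. \tag{7}$$

The maps $B'=\mathrm{Id}-\kappa^{-3}A'$ and $B_\infty=\mathrm{Id}-\kappa^{-3}A_\infty$ have operator norms at most $q_0$, as one sees by letting $|e|\to0$ and $|e|\to\infty$ in (4). Furthermore,

$$\begin{aligned}|B(x,\xi+e)-B(x,\xi)-B'(x,\xi)e|&\le2|e|^{1+\eta},\\ |B(x,\xi+e)-B(x,\xi)-B_\infty(x)e|&\le2|e|^{1-\eta}.\end{aligned} \tag{8}$$

Both left-hand sides are also at most $2|e|$, so (8) remains true if $\eta$ is decreased.

The operator $P$ is composed of Riesz transforms and is therefore bounded on $L^4$ [25]. Set $q=(1+q_0)/2$ and decrease $\eta$ until $p=2+2\eta$ satisfies

$$q_0\left(2\|P\|_{L^4\to L^4}\right)^{2-4/p}<q, \tag{9}$$

where the operator norm is taken over complex-valued functions.

## 3 A new hierarchy of low-fidelity models

Our main result is Theorem 1. The models in it depend on $Z$ and on auxiliary random numbers, which we treat as part of the input. Section 3.1 proves two lemmata on linear operators, Section 3.2 develops the nonlinear recursion, and Section 3.3 proves the theorem.

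**Theorem 1** *With Assumptions 1–4, there are models $Q_0,Q_1,\dots$ with errors and costs*

$$\mathbb E\left[(Q_\ell-Q)^2\right]\lesssim4^{-\ell},\qquad w_\ell\le4^\ell\exp\left(C\ln^3(2+\ell+\ln H)\right). \tag{10}$$

*For $0<\epsilon<\mathrm e^{-\mathrm e}$, let $L\ge0$ be the smallest integer with $(L+1)^24^{-L}\le\epsilon$. The MFMC estimator (5) with the models $Q_0,\dots,Q_L$ satisfies*

$$e(\widehat Q_L^{\mathrm{MF}})\lesssim\epsilon,\qquad c(\widehat Q_L^{\mathrm{MF}})\le\epsilon^{-1}\exp\left(C\left(\ln\ln(H/\epsilon)\right)^3\right). \tag{11}$$

In the notation of [21] with base $4$, the bounds (10) give $\alpha=1/2$, $\beta=1$, and every $\gamma>1$. The construction does not use the value of $t$. All numbers of samples are integers, and the cost bounds hold for every outcome of the random numbers.

### 3.1 Preliminary lemmata

Fix a number of scales $D\ge D_0$, where $D_0$ is a sufficiently large constant. We write $a\preceq b$ if $a\le D^Cb$. Fix an integer $k$ with

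$$2D\le k\le CD,\qquad 2^{nD}q^k\le4^{-D}. \tag{12}$$

The first lemma approximates $P$ by a sum of local operators of rank one, whose indices we call atoms.

**Lemma 1** *There are operators $R_j=\sum_{\lambda\in\mathcal A_j}\langle\psi_\lambda,\cdot\rangle\phi_\lambda$, $j=0,\dots,D$, with the following properties, where $R_{\ge j}=R_j+\dots+R_D$.*

*(a) Each atom $\lambda\in\mathcal A_j$ belongs to a dyadic cube $J_\lambda$ of side $2^{-j}$, and there are $\preceq1$ atoms per cube. With the concentric ball $J_\lambda^*$ of radius $5k2^{-j}$,*

$$|\psi_\lambda|\preceq|J_\lambda|^{-1}1_{J_\lambda},\qquad|\phi_\lambda|\preceq1_{J_\lambda^*}.$$

*Point values of these functions have costs $\preceq1$.*

*(b) We have $q_0\|R_{\ge j}\|_{L^s\to L^s}\le q$ for $s\in\{2,p\}$. In particular, these norms are at most $2$.*

*(c) The solution of $v^D=R_{\ge0}B(v^D)$ satisfies $\|v^D-\nabla u\|_{L^2}\preceq2^{-tD}(1+\|\nabla u\|_{H^t(\mathbb T)})$.*

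*Proof* Set $\tau_j=k4^{-j}$ and $P_j=P(\mathrm e^{\tau_j\Delta}-\mathrm e^{4\tau_j\Delta})$. The sum

$$P_{\ge j}=P_j+\dots+P_D=P(\mathrm e^{\tau_D\Delta}-\mathrm e^{4\tau_j\Delta})$$

has norm at most $1$ on $L^2$ and at most $2\|P\|_{L^4\to L^4}$ on $L^4$. By the Riesz–Thorin theorem and (9), the numbers $q_0\|P_{\ge j}\|_{L^s\to L^s}$ are bounded by a constant smaller than $q$.

Since $P\Delta=\nabla\,\mathrm{div}$, the operator $P_j$ acts on each row of a periodic field by convolution over $\mathbb R^n$ with $\tau_j^{-n/2}\mathcal K(\cdot/\sqrt{\tau_j})$, where

$$\mathcal K(z)=-\int_1^4\nabla^2\left((4\pi\tau)^{-n/2}\mathrm e^{-|z|_2^2/(4\tau)}\right)\mathrm d\tau,\qquad|\mathcal K(z)|\le C\mathrm e^{-|z|_2^2/20}.$$

Truncating the exponential series after $Ck$ terms gives a polynomial $\widetilde{\mathcal K}$ with explicit coefficients and $|\widetilde{\mathcal K}-\mathcal K|\le2^{-k}$ for $|z|\le6\sqrt k$.

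For $y$ in a dyadic cube of side $2^{-j}$, define the kernel of $R_j$ as $\tau_j^{-n/2}\widetilde{\mathcal K}((x-y)/\sqrt{\tau_j})$ if $x$ is within $5k2^{-j}$ of the center of the cube, and as zero otherwise. The discarded arguments of $\mathcal K$ satisfy $|z|\ge4\sqrt k$. Young's inequality thus gives $\|R_j-P_j\|_{L^s\to L^s}\preceq2^{-k}$ for $1\le s\le\infty$, which proves (b).

On each cube $J$, the kernel is a polynomial in $y$ of degree at most $Ck$. Let $f$ run through the tensor Legendre polynomials of this degree, orthonormal for the uniform distribution on $J$, multiplied by the standard basis elements of $\mathbb R^{\nu\times n}$. Then $|f|\preceq1$ on $J$, and the functions $\psi_\lambda=|J|^{-1}1_Jf$ and $\phi_\lambda=R_j(1_Jf)$ satisfy (a).

By (7) and (b),

$$(1-q)\|v^D-\nabla u\|_{L^2}\le\|(P-R_{\ge0})B(\nabla u)\|_{L^2}.$$

We have $(P-P_{\ge0})B(\nabla u)=(\mathrm{Id}-\mathrm e^{\tau_D\Delta}+\mathrm e^{4k\Delta})\nabla u$. Because $\nabla u$ has mean zero, the norm of this function is at most $C(\tau_D^{t/2}+\mathrm e^{-k})\|\nabla u\|_{H^t}$. Together with the bound on $R_j-P_j$, this shows (c). ∎

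A *sampler* for an operator $T$ on $L^2$ with *bound* $\theta$ is a randomized procedure that maps a point $x$ to a point $X$ and a matrix $W$ such that

$$\mathbb E_x[Wf(X)]=Tf(x),\qquad\int_{\mathbb T}\mathbb E_x\left[\|W\|^2\varphi(X)\right]\mathrm dx\le\theta\int_{\mathbb T}\varphi \tag{13}$$

for all $f\in L^2$, almost all $x$, and all $\varphi\ge0$. Running two samplers one after the other and multiplying their matrices gives a sampler for the product of the operators. Its bound is the product of the two bounds.

**Lemma 2** *Let $a(x)$ be a measurable field of linear maps with operator norms at most $q_0$, and let $Tf=R_{\ge j}(af)$. For $0\le m\le k$, there is a sampler for $T^m$ with bound $\preceq1$ that uses at most $\exp(C\ln^2D)$ operations and evaluations of $a$.*

*Proof* The case $m=0$ is trivial. For $m\ge1$, let $T^m(x,y)$ be the kernel of $T^m$, which we measure in the Frobenius norm.

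*Step 1: estimating the kernel.* Set $\omega(z)=\max(|z|,2^{-D})^{-n}$ on $\mathbb T$. Then $\int\omega\le CD$, and Lemma 1(a) gives $|T(x,y)|\preceq\omega(x-y)$. The value $T^m(x,y)$ is the integral of $T(x_0,x_1)\cdots T(x_{m-1},x_m)$ over the paths with $x_0=x$ and $x_m=y$.

Select one of the $m$ increments uniformly at random. Draw the others independently with density $\omega/\int\omega$, and let the selected increment close the path. Return zero unless it is the first among the longest increments. Otherwise, return $m$ times the product of the kernels, divided by the densities of the drawn increments.

This estimator is unbiased. The longest increment has length at least $|x-y|/m$, so the estimator is bounded by $D^{Cm}\omega(x-y)$. Its costs are $\preceq1$.

*Step 2: size of the kernel on shells.* Let $\Omega_i=\{2^{-i-1}<|z|\le2^{-i}\}$ for $1\le i<D$ and $\Omega_D=\{|z|\le2^{-D}\}$. Set $h_i(x)=\int_{x+\Omega_i}|T^m(x,y)|^2\mathrm dy$. We claim that, for every $y$,

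$$\int_{|x-y|\le2^{-i}}h_i(x)\,\mathrm dx\preceq q^{2m}. \tag{14}$$

Let $E$ be a ball of radius $\varrho$, and let $E'$ be the complement of the concentric ball of radius $2\varrho$. Split $T=T_1+T_2$, where $T_1$ contains the scales $l$ with $10k2^{-l}\le\varrho/m$. Then

$$T^m=T_1^m+\sum_{l=0}^{m-1}T_1^lT_2T^{m-1-l},\qquad1_ET_1^m1_{E'}=0.$$

The range of $1_ET_1^lT_2$ lies in the span of the functions $1_ET_1^l\phi_\lambda$, where $\lambda$ is an atom of $T_2$ and $J_\lambda^*$ meets the larger ball. There are $\preceq1$ such atoms, because $m\le k$. Hence $1_ET^m1_{E'}$ has rank $\preceq1$. Its operator norm is at most $q^m$, so its squared Hilbert–Schmidt norm is $\preceq q^{2m}$.

For $i<D$, the claim follows by covering the ball in (14) with $8^n$ balls of radius $2^{-i-3}$. For $i=D$, it follows because $1_ET^m$ itself has rank $\preceq1$ if $E$ has radius $2^{-D}$.

*Step 3: resampling.* Given $x$, draw $i$ uniformly from $\{1,\dots,D\}$, and draw $y_1,\dots,y_N$ independently and uniformly from $x+\Omega_i$. Let $W_l$ be $|\Omega_i|$ times the average of $N$ independent estimates of $T^m(x,y_l)$ from Step 1. With $\Gamma=D^{Cm}$, we have

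$$|W_l|\le\Gamma,\qquad\mathbb E\left[|W_l|^2\mid i\right]\le|\Omega_i|h_i(x)+\Gamma^2/N.$$

Let $\Sigma=\sum_l|W_l|^2$. If $\Sigma=0$, return $X=x$ and $W=0$. Otherwise, select $l$ with probability $|W_l|^2/\Sigma$ and return

$$X=y_l,\qquad W=\frac{D\,\Sigma}{N|W_l|^2}\,W_l.$$

The first identity in (13) holds by construction. Given $i$, the pairs $(y_l,W_l)$ are independent, and therefore

$$\mathbb E_x\left[|W|^2\varphi(X)\right]\le\frac D{N^2}\sum_{i=1}^D\mathbb E\left[\Sigma\sum_l\varphi(y_l)\,\Big|\,i\right]\le D\sum_{i=1}^D\left(h_i(x)+\frac{2\Gamma^2}{N|\Omega_i|}\right)\int_{x+\Omega_i}\varphi.$$

Take $N=\lceil\Gamma^2q^{-2m}\rceil$, integrate over $x$, and use (14). This gives a sampler with costs $D^{Cm}$ and bound $D^{C_1}q^{2m}$, where $C_1$ is independent of $m$.

*Step 4: composition.* Let $m_*\le C\ln D$ be the smallest positive integer with $D^{C_1}q^{2m_*}\le1$. Write $T^m$ as a product of powers $T^{m_*}$ and one lower power, and compose their samplers. ∎

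### 3.2 Lemmata on local nonlinear problems

A *local problem* of scale $j\in\{0,\dots,D\}$ and size $M>0$ consists of a ball $U$ of radius $7k^22^{-j}$ and functions $b,b',b_\infty$ that vanish for $x\notin U$. We require that they satisfy (7)–(8) in place of $B,B',B_\infty$ and that $|b(x,0)|\le M$. Their point values count as unit costs. The solution of the local problem is the fixed point

$$v=R_{\ge j}b(v).$$

Conditions (7)–(8) are preserved by a cutoff in $x$ and by an $x$-dependent shift of $\xi$. This is what makes a recursion possible.

An atom is *active* if its scale is at least $j$ and $J_\lambda$ meets $U$. There are at most $2^{CD}$ active atoms, and their balls $J_\lambda^*$ lie in a set of measure at most $V_j=(16k^22^{-j})^n$. For $s\in\{2,p\}$, define

$$\|f\|_s^s=V_j^{-1}\int_{\mathbb T}|f|^s,\qquad[c]_{i,s}^s=V_j^{-1}\sum_{\lambda\in\mathcal A_i\text{ active}}|J_\lambda||c_\lambda|^s.$$

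Functions supported in that set satisfy $\|f\|_2\le\|f\|_p$. All sums over atoms below run over active atoms. Lemma 1(a) and Hölder's inequality give

$$\Big\|\sum_{\lambda\in\mathcal A_i}c_\lambda\phi_\lambda\Big\|_s\preceq[c]_{i,s},\qquad\big[(\langle\psi_\lambda,f\rangle)_\lambda\big]_{i,s}\preceq\|f\|_s. \tag{15}$$

Lemma 1(b) gives $\|v\|_p\le C_0M$ with $C_0=2/(1-q)$.

**Definition 1** Let $\rho\in(0,\infty]$, $0<\Theta\le4^D$, $K\ge1$, and $\pi\ge0$. Property $\mathsf S(\rho,\Theta,K,\pi)$ holds if there is a randomized algorithm with the following behavior. Given a local problem of any scale and any size $M$, and a finite accuracy $r\ge\rho$ with $M\le\Theta r$, it defines a random linear combination $\tilde v$ of the active $\phi_\lambda$ such that

$$\mathbb P(\|\tilde v-v\|_p>r)\le\pi,$$

and every point value of $\tilde v$ has costs at most $K(1+M/r)^2$.

The function $\tilde v$ is never formed as a whole. Each coefficient has its own random numbers, is computed when it is first needed, and is then stored. Looking up a stored coefficient has costs $\preceq1$. Property $\mathsf S(\infty,4^D,1,0)$ holds vacuously, and our goal is to lower $\rho$ to $2^{-D}$ in few steps.

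The next lemma applies MFMC to the coefficients.

**Lemma 3** *Suppose $\mathsf S(\rho,\Theta,K,\pi)$, and let either $r\ge C_0M$, or $r\ge\rho$ and $M\le\Theta r$. There is a family of random functions, with a last member $\bar v$, such that the following holds with probability at least $1-3D\pi$.*

*(a) We have $\|\bar v-v\|_p\le r$.*

*(b) Conditionally on the family, each $\langle\psi_\lambda,b(\bar v)\rangle$ has an unbiased estimator with standard deviation $\varsigma_\lambda$, where $[\varsigma]_{i,s}\preceq r$ for all $i\ge j$ and $s\in\{2,p\}$.*

*For every outcome, one such estimate or one value of $\bar v$ has costs $\preceq K(1+M/r)^2$.*

*Proof* Let $I\ge0$ be the smallest integer with $2^Ir\ge C_0M$. Then $I\le3D$ and $2^I\le C(1+M/r)$. Set $r_l=2^{I-l}r$ and $v_0=0$. For $1\le l\le I$, let $v_l$ be given by Definition 1 with accuracy $r_l$, and set $\bar v=v_I$. With probability at least $1-3D\pi$, we have $\|v_l-v\|_p\le r_l$ for all $l$. In this event, $d_0=b(0)$ and $d_l=b(v_l)-b(v_{l-1})$ satisfy $\|d_l\|_p\le3r_l$.

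Apply (5) to $Y_l=|J_\lambda|\,\psi_\lambda(x)\cdot b(x,v_l(x))$, with $x$ uniform in $J_\lambda$. By (6) and Jensen's inequality,

$$\varsigma_\lambda\preceq\sum_{l=0}^I2^{l-I}\Big(|J_\lambda|^{-1}\int_{J_\lambda}|d_l|^s\Big)^{1/s}.$$

Hence $[\varsigma]_{i,s}\preceq\sum_l2^{l-I}\|d_l\|_s\preceq r$. The costs are $\preceq\sum_l4^{I-l}K(1+M/r_l)^2\preceq K(1+M/r)^2$. ∎

A fixed-point step improves the accuracy by the constant factor $\vartheta=(1+q)/2$.

**Lemma 4** *Property $\mathsf S(\rho,\Theta,K,\pi)$ implies $\mathsf S(\vartheta\rho,\Theta,D^CK,3D\pi+2^{-D})$.*

*Proof* Given $r$, apply Lemma 3 with accuracy $r/\vartheta$. In the event of that lemma, $\|R_{\ge j}b(\bar v)-v\|_p\le qr/\vartheta$.

Let $\hat c_\lambda$ be the median of $CD$ averages, each of $N$ conditionally independent estimates of $\langle\psi_\lambda,b(\bar v)\rangle$. By Chebyshev's inequality and a union bound, the error of every $\hat c_\lambda$ is at most $2N^{-1/2}\varsigma_\lambda$ with conditional probability at least $1-2^{-D}$. By (15), the function $\tilde v=\sum_\lambda\hat c_\lambda\phi_\lambda$ then satisfies

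$$\|\tilde v-R_{\ge j}b(\bar v)\|_p\preceq N^{-1/2}r.$$

Choose $N\preceq1$ so that this error is at most $(1-q/\vartheta)r$. A point value of $\tilde v$ involves $\preceq1$ coefficients. ∎

A Newton step gains much more, but we use it only for the coefficients on the coarsest scale of a local problem. Define

$$\chi(r)=\min(r^{1+\eta},r^{1-\eta}),\qquad\sigma_*=(C_04^D)^{1/\eta}.$$

The function $\chi$ is an increasing bijection of $(0,\infty]$, and $\chi(r)\le r$.

**Lemma 5** *Suppose $\mathsf S(\rho,\Theta,K,\pi)$ with $\pi\le1/(24D)$. Consider a local problem of scale $j$ and size $M$, an active atom $\lambda\in\mathcal A_j$, and $\sigma\ge\min(\chi(\rho),\sigma_*)$ with $M\le\Theta\sigma$. Then $\langle\psi_\lambda,b(v)\rangle$ can be estimated with error $\preceq\sigma$, with probability at least $3/4$, and with costs at most $\exp(C\ln^2D)K(1+M/\sigma)^2$.*

*Proof* Set $r=\min(\chi^{-1}(\sigma),C_0M)$. If $\sigma\ge\sigma_*$, then $\chi^{-1}(\sigma)\ge\sigma^{1+\eta}\ge C_0M$. Thus, either $r=C_0M$, or $r=\chi^{-1}(\sigma)\ge\max(\rho,\sigma)$. Lemma 3 applies in both cases. We condition on a family with the properties stated there, which excludes an event of probability at most $1/8$.

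Let $e=v-\bar v$. Set $a(x)=b'(x,\bar v(x))$ if $r\le1$, and $a(x)=b_\infty(x)$ if $r>1$. Write $b(v)=b(\bar v)+ae+\zeta$. Since $p=2+2\eta$, the bounds (8) and Hölder's inequality give $\|\zeta\|_2\le2\chi(r)\le2\sigma$.

The residual $\delta=R_{\ge j}b(\bar v)-\bar v$ satisfies $\|\delta\|_2\le2r$. With $T$ as in Lemma 2, we have $e=\delta+Te+R_{\ge j}\zeta$. Iterating this identity $k$ times and using (12) yields

$$\Big\|e-\sum_{m<k}T^m\delta\Big\|_2\le C\sigma+q^kr\le C\sigma.$$

Because $\lambda$ has scale $j$, we have $V_j/|J_\lambda|\preceq1$, and so $|\langle\psi_\lambda,f\rangle|\preceq\|f\|_2$. It follows that

$$\Big|\langle\psi_\lambda,b(v)\rangle-\langle\psi_\lambda,b(\bar v)\rangle-\sum_{m<k}\langle\psi_\lambda,aT^m\delta\rangle\Big|\preceq\sigma. \tag{16}$$

Lemma 3 provides an unbiased estimator of $\langle\psi_\lambda,b(\bar v)\rangle$ with standard deviation $\preceq r$. For the other terms, let $\hat\delta=\sum_\mu\hat c_\mu\phi_\mu-\bar v$, where the $\hat c_\mu$ are the estimates of Lemma 3. Then $\mathbb E[\hat\delta]=\delta$, and (15) gives $\mathbb E\|\hat\delta\|_2^2\preceq r^2$.

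Independently of $\hat\delta$, draw $x$ uniformly from $J_\lambda$ and run the sampler for $T^m$ from $x$. The random variable

$$Y=|J_\lambda|\,\psi_\lambda(x)\cdot a(x)W\hat\delta(X)$$

is unbiased for $\langle\psi_\lambda,aT^m\delta\rangle$. Applying (13) with $\varphi(y)=\mathbb E|\hat\delta(y)|^2$ gives $\mathbb E[Y^2]\preceq|J_\lambda|^{-1}\int\varphi\preceq r^2$. By Lemmata 2–3, one copy of $Y$ has costs at most $\exp(C\ln^2D)K(1+M/r)^2$.

Average $\lceil r^2/\sigma^2\rceil$ independent copies for each of the $k+1$ terms. By (16) and Chebyshev's inequality, the total error is $\preceq\sigma$ with conditional probability at least $7/8$. Finally, $\min(\sigma,C_0M)\le r\le C_0M$ implies $(1+M/r)(1+r/\sigma)\le C(1+M/\sigma)$, which gives the bound on the costs. ∎

The next lemma closes the norm gap. It turns accurate coarsest coefficients for all local problems into an accurate solution in $L^p$.

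**Lemma 6** *There is $\Lambda=D^C$ such that $\mathsf S(\rho,\Theta,K,\pi)$ with $\pi\le1/(24D)$ implies*

$$\mathsf S\left(\Lambda\min(\chi(\rho),\sigma_*),\ \Theta/\Lambda,\ \exp(C\ln^2D)K,\ 2^{-D}\right).$$

*Proof* Consider a local problem of scale $j$ and size $M$, and an accuracy $r$ that is admissible in the conclusion. We may assume $r<C_0M$, since otherwise $\tilde v=0$ suffices. Set $\sigma=r/\Lambda$. The factors hidden in the error bounds below do not depend on $\Lambda$, and we choose $\Lambda$ so that $\Lambda^{1/2}$ exceeds them.

*Step 1: freezing coarse scales.* For $j\le i\le D+1$ and $g\in L^p$, let $v^i[g]$ be the solution of $f=g+R_{\ge i}b(f)$, where $R_{\ge D+1}=0$. Then $v^j[0]=v$ and $v^{D+1}[g]=g$. Uniqueness and contractivity give

$$v^i[g]=v^{i+1}\big[g+R_ib(v^i[g])\big],\qquad\|v^i[g]-v^i[g']\|_p\le\frac{\|g-g'\|_p}{1-q}. \tag{17}$$

We define

$$g_j=0,\qquad g_{i+1}=g_i+\sum_{\lambda\in\mathcal A_i}\hat c_\lambda\phi_\lambda,\qquad\tilde v=g_{D+1},$$

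where $\hat c_\lambda$ is an estimate of $c_\lambda=\langle\psi_\lambda,b(v^i[g_i])\rangle$. By (15) and (17), the errors of the scales add up:

$$\|v^i[g_i]-v\|_p\preceq\sum_{j\le l<i}[\hat c-c]_{l,p}. \tag{18}$$

*Step 2: the estimates.* For $\lambda\in\mathcal A_i$, let $U_\lambda$ be the ball of radius $7k^22^{-i}$ concentric with $J_\lambda$. Call an active atom $\mu$ a *predecessor* of $\lambda$ if its scale is smaller than $i$ and $J_\mu^*$ meets $U_\lambda$. There are $\preceq1$ predecessors, and they determine $g_i$ on $U_\lambda$. Let $\bar\phi\preceq1$ be the bound on $|\phi_\mu|$ from Lemma 1, and set

$$b_\lambda(x,\xi)=1_{U_\lambda}(x)\,b(x,g_i(x)+\xi),\qquad M_\lambda=M+\bar\phi\sum_{\mu\text{ predecessor of }\lambda}|\hat c_\mu|.$$

Conditionally on the coarser scales, $b_\lambda$ defines a local problem of scale $i$ and size $M_\lambda$. Denote its solution by $v_\lambda$.

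The accuracy $\sigma_\lambda=\sigma M_\lambda/M$ satisfies $\sigma_\lambda\ge\sigma\ge\min(\chi(\rho),\sigma_*)$ and $M_\lambda/\sigma_\lambda=\Lambda M/r\le\Theta$. Let $\hat c_\lambda$ be the median of $CD$ independent runs of Lemma 5 for this problem and this accuracy. With probability at least $1-2^{-D}$, all active atoms satisfy

$$|\hat c_\lambda-\langle\psi_\lambda,b_\lambda(v_\lambda)\rangle|\preceq\sigma_\lambda. \tag{19}$$

*Step 3: the error.* Assume (19). We show by induction on $i$ that

$$[\hat c-c]_{i,p}\le\Lambda^{-1/2}r. \tag{20}$$

Suppose that (20) holds on all scales smaller than $i$. Then (18) gives $\|v^l[g_l]-v\|_p\le r$ for $l\le i$, and hence $\|b(v^l[g_l])\|_p\le CM$. With (15), we obtain $[\hat c]_{l,p}\preceq M$ for $l<i$.

For fixed $\mu$, the sum of $|J_\lambda|$ over the atoms $\lambda\in\mathcal A_i$ with predecessor $\mu$ is $\preceq|J_\mu|$. Since each atom has $\preceq1$ predecessors,

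$$[(M_\lambda)_\lambda]_{i,p}\preceq M+\sum_{j\le l<i}[\hat c]_{l,p}\preceq M. \tag{21}$$

Next, we bound the effect of the cutoff to $U_\lambda$. Start the iterations

$$z_{m+1}=R_{\ge i}b(g_i+z_m),\qquad z'_{m+1}=R_{\ge i}b_\lambda(z'_m)$$

at zero. The operator $R_{\ge i}$ couples only points at distance at most $6k2^{-i}$, so $z_k=z_k'$ on $J_\lambda$.

The first iteration converges to $v^i[g_i]-g_i=R_{\ge i}b(v^i[g_i])$, whose norm is at most $CM$. The second converges to $v_\lambda$, whose norm is at most $C_0M_\lambda$ in the normalization of scale $i$. Both contract with factor $q$. Passing from these norms to averages over $J_\lambda$ loses a factor $\preceq2^{nD}$. With (12) and $M_\lambda\le4^D\sigma_\lambda$, we obtain

$$|c_\lambda-\langle\psi_\lambda,b_\lambda(v_\lambda)\rangle|\preceq2^{nD}q^kM_\lambda\le\sigma_\lambda.$$

Together with (19) and (21), this gives $[\hat c-c]_{i,p}\preceq\sigma=r/\Lambda$. The hidden factor does not depend on $i$, so (20) follows. Now (18) with $i=D+1$ shows $\|\tilde v-v\|_p\le r$.

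*Step 4: the costs.* The value $\tilde v(x)$ requires the coefficients of the atoms with $x\in J_\lambda^*$, those of their predecessors, and so on. The center of a predecessor of scale $l$ is within $12k^22^{-l}$ of the center of the atom that it precedes. Scales decrease strictly along a chain of predecessors. Summing the geometric series shows that every required atom of scale $l$ has its center within $24k^22^{-l}$ of $x$.

Hence only $\preceq1$ coefficients are required. We compute them from coarse to fine and store them. Once the predecessors of $\lambda$ are stored, an evaluation of $b_\lambda$ or of its linearizations has costs $\preceq1$. By Lemma 5, each coefficient therefore has costs at most $\exp(C\ln^2D)K(1+\Lambda M/r)^2$, whether or not (19) holds. The factor $\Lambda^2$ is absorbed into the exponential. ∎

### 3.3 Proof of main theorem

*Proof (of Theorem 1)* We first count the steps of the recursion. Set $\rho_0=\infty$ and

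$$\rho_{m+1}=\min\left(\vartheta\rho_m,\ \Lambda\chi(\rho_m),\ \Lambda\sigma_*\right).$$

Then $\ln\rho_1\le CD$, and the sequence passes through three ranges.

- While $\rho_m\ge\Lambda^{2/\eta}$, we have $\rho_{m+1}\le\rho_m^{1-\eta/2}$.
- While $\Lambda^{-2/\eta}<\rho_m<\Lambda^{2/\eta}$, we use $\rho_{m+1}\le\vartheta\rho_m$.
- Once $\rho_m\le\Lambda^{-2/\eta}$, we have $\rho_{m+1}\le\rho_m^{1+\eta/2}$.

Each range takes at most $C\ln D$ steps until $\rho_m\le2^{-D}$. For $m\le C\ln D$ and $D\ge D_0$, we have $4^D\Lambda^{-m}\ge2^D$ and $(4D)^m2^{-D}\le2^{-D/2}\le1/(24D)$. Induction with Lemmata 4 and 6 therefore gives

$$\mathsf S\left(\rho_m,\ 4^D\Lambda^{-m},\ \exp(Cm\ln^2D),\ (4D)^m2^{-D}\right).$$

Consequently, $\mathsf S(2^{-D},2^D,K,2^{-D/2})$ holds with $K=\exp(C\ln^3D)$.

We now define the model $Q_\ell$. Fix $Z$ and set

$$D=D_0+(\ell+\lceil\log_2H\rceil)^2,\qquad I=\ell+\lceil C_2\ln D\rceil,$$

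with a constant $C_2$ chosen below. For large $D_0$, we have $I\le D$. The function $B$ defines a local problem of scale $0$ and size $1$, with solution $v^D$. We obtain functions $v_0=0,v_1,\dots,v_I$, where a value of $v_i$ has costs at most $CK4^i$. With probability at least $1-D2^{-D/2}$,

$$\|v_i-v^D\|_{L^2}\preceq2^{-i},\qquad i=0,\dots,I. \tag{22}$$

Let $\mathcal Jf(x)$ be the integral of the first column of $f(s,x_2,\dots,x_n)$ over $0<s<x_1$. The operator $\mathcal J$ is bounded on $L^2(\mathcal G)$, and $\mathcal J\nabla u=u$. Thus,

$$\Psi(f)=\int_{\mathcal G}G(x,\mathcal Jf,f)\,\mathrm dx$$

is Lipschitz on $L^2$, with $Q=\Phi(\Psi(\nabla u))$. Since $\|v^D\|_{L^2}\le C_0$, we also have $|\Psi(v^D)|\le C_3$ for a known constant $C_3$.

Condition on functions that satisfy (22). Define $u_i(x)$ by applying (5) to the first columns of $1_{\{s<x_1\}}v_l(s,x_2,\dots,x_n)$, $l=0,\dots,i$. Here, $s$ is uniform in $(0,1)$, and the same samples are used for all $x$. By (6) and Minkowski's inequality, $\mathbb E\|u_i-\mathcal Jv^D\|_{L^2(\mathcal G)}^2\preceq4^{-i}$. A value of $u_i$ has costs $\preceq K4^i$.

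Apply (5) once more, now to $Y_i=|\mathcal G|\,G(x,u_i(x),v_i(x))$, $i=0,\dots,I$, with $x$ uniform in $\mathcal G$. Using (6) conditionally on the $u_i$ and then taking expectations shows that the result $\widehat\Psi$ satisfies

$$\mathbb E|\widehat\Psi-\Psi(v^D)|^2\preceq4^{-I}.$$

Choose $C_2$ so that the left-hand side is at most $4^{-\ell}$. Project $\widehat\Psi$ onto the Euclidean ball of radius $C_3$, and let $Q_\ell$ be the value of $\Phi$ at the projected point.

The costs of $Q_\ell$ are $\preceq K4^\ell$, which is the second bound in (10). The projection keeps the error bounded if (22) fails. Taking the expectation also over $Z$, and using Lemma 1(c) and Assumption 3, we obtain

$$\mathbb E\left[(Q_\ell-Q)^2\right]\lesssim4^{-\ell}+D2^{-D/2}+D^C4^{-tD}H^2\lesssim4^{-\ell}.$$

The last step holds because $D2^{-D/2}+D^C4^{-tD}\lesssim4^{-\sqrt D}\le4^{-\ell}H^{-2}$.

Finally, consider the MFMC estimator. The model $Q_0$ is bounded, and $\mathbb E[(Q_\ell-Q_{\ell-1})^2]\lesssim4^{-\ell}$ for $\ell\ge1$. By (6), the variance is $\lesssim(L+1)^24^{-L}\le\epsilon$. The squared bias is $\lesssim4^{-L}\le\epsilon$. The costs are at most

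$$C\sum_{\ell=0}^L4^{L-\ell}w_\ell\le C(L+1)4^L\exp\left(C\ln^3(2+L+\ln H)\right).$$

Since $4^L\le4L^2/\epsilon$ and $L\le C\ln\epsilon^{-1}$, this proves (11). ∎

Taking $Z$ constant in (10) gives a statement about a single nonlinear boundary value problem.

**Corollary 1** *Let a deterministic problem (1)–(2) satisfy Assumptions 1–4, and let $0<\epsilon<\mathrm e^{-\mathrm e}$. A randomized algorithm computes its output with MSE $\lesssim\epsilon$ and with costs at most $\epsilon^{-1}\exp(C(\ln\ln(H/\epsilon))^3)$.*

## 4 Example

This section verifies the assumptions for a nonlinear composite with discontinuous random parameters.

### 4.1 Problem setup

Fix $\varrho\in(0,1]$ and a Lipschitz field $F$, and consider

$$A(x,\xi)=\mu_1(x)\,\xi+\mu_2(x)\,\mathcal N(\xi)+F(x),\qquad\mathcal N(\xi)=\frac{\xi}{(1+|\xi|^2)^{\varrho/2}}. \tag{23}$$

The random fields $\mu_1$ and $\mu_2\ge0$ are uniformly bounded, and $\mu_1$ is uniformly bounded away from zero. For $\varrho<1$, this is a law of Carreau type. For $\varrho=1$, it describes a material with saturating magnetization.

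### 4.2 Verification of the assumptions

The derivative $\mathcal N'(\xi)$ is symmetric, with eigenvalues between $0$ and $(1+|\xi|^2)^{-\varrho/2}$, and $\mathcal N''$ is bounded. This gives the conditions on $A$ in Assumption 1 and the first bound in (4). With $\eta=\varrho/2$, we have $\|\mathcal N'(\xi)\|\le|\xi|^{-\eta}$. Integration along a segment of length $|e|$ gives the second bound in (4), with $A_\infty=\mu_1\mathrm{Id}$.

Assumption 3 follows from a standard difference argument.

**Proposition 2** *Let Assumption 1 hold, and let $t_0\in(0,1/2)$. Suppose that a random vector field $\theta$ with $\mathbb E\|\theta\|_{H^{t_0}(\mathcal G)}^2<\infty$ satisfies*

$$|A(x,\xi)-A(y,\xi)|\le|\theta(x)-\theta(y)|(1+|\xi|).$$

*Then Assumption 3 holds for some $t>0$, with $H^2$ a constant multiple of $1+\mathbb E\|\theta\|_{H^{t_0}}^2$.*

*Proof* Choose $p>2$ as in (9). The map $f\mapsto PB(f)$ is a contraction on $L^p$, so $\|\nabla u\|_{L^p}\le C$. Define

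$$d_z(x)=\sup_\xi\frac{|B(x+z,\xi)-B(x,\xi)|}{1+|\xi|}\le2.$$

Outside strips of measure $C|z|$ around the reflection planes, $d_z$ is bounded by an increment of $\theta$. Thus, $\mathbb E\|d_z\|_{L^2}^2$ is at most a constant times $|z|^{2t_0}(1+\mathbb E\|\theta\|_{H^{t_0}}^2)$.

The operator $P$ commutes with translations. With $1/s=1/2-1/p$, contractivity and Hölder's inequality give

$$\|\nabla u(\cdot+z)-\nabla u\|_{L^2}\le C\|d_z(1+|\nabla u|)\|_{L^2}\le C\|d_z\|_{L^s}\le C\|d_z\|_{L^2}^{2/s}.$$

Square this bound, take expectations with Jensen's inequality, and integrate against $|z|^{-n-2t}$. The integral is finite for $t<2t_0/s$. ∎

### 4.3 Application of main theorem

Let $\mu_1,\mu_2$ be constant on the cells of a grid of width $h\le1/2$, with independent cell values that can be drawn at unit costs. Proposition 2 applies with $\theta$ a multiple of $(\mu_1,\mu_2,F)$, and $H$ can be taken proportional to $h^{-1}$. We draw the values of a cell when the cell is first visited. Looking them up multiplies the costs by $O(\ln h^{-1})$, which the bound (11) absorbs.

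For every output (2) that satisfies Assumption 1, Theorem 1 therefore gives an MSE of order $\epsilon$, uniformly in $h$, with costs

$$\epsilon^{-1}\exp\left(O\left(\left(\ln\ln\frac1{h\epsilon}\right)^3\right)\right).$$

If $h$ is a sufficiently high power of $\epsilon$, then the whole estimation asymptotically needs fewer operations than one realization of the medium has cells.

## 5 Conclusions

For the nonlinear elliptic systems of Assumptions 1–4, the polynomial loss in the case $\beta<\gamma$ is caused by the choice of low-fidelity models. With randomized models that are evaluated on demand, MFMC estimation attains the optimal cost exponent in every fixed dimension and for every positive regularity.

The result is asymptotic. The constants in the proof are large, and we report no numerical experiments. The bound (11) contains a subpolynomial factor, so we have not shown that the estimator is efficient in the strict sense of [21]. We also leave open general domains, laws without uniform ellipticity, and whether Assumption 2 can be removed.

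## References

1. A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. arXiv:1809.02995, 2018.
2. N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Journal of Complexity*, 31:502–516, 2015. Russian original, 1959.
3. A. Barth and A. Stein. A study of elliptic partial differential equations with jump diffusion coefficients. arXiv:1712.04876, 2017.
4. M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik*, 95:1–28, 2003.
5. J. Charrier, R. Scheichl, and A. L. Teckentrup. Finite element error analysis of elliptic PDEs with random coefficients and its application to multilevel Monte Carlo methods. *SIAM Journal on Numerical Analysis*, 51:322–352, 2013.
6. K. A. Cliffe, M. Giles, R. Scheichl, and A. L. Teckentrup. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Computing and Visualization in Science*, 14:3–15, 2011.
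7. M. Deiml and D. Peterseim. Quantum realization of the finite element method. arXiv:2403.19512, 2024.
8. G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4:127–129, 1950.
9. A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51:1025–1041, 2004.
10. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.
11. A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 132:767–806, 2016.
12. S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, pages 58–67. Springer, 2001.
13. S. Heinrich. The randomized information complexity of elliptic PDE. *Journal of Complexity*, 22:220–249, 2006.
14. M. Hutzenthaler, A. Jentzen, and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Foundations of Computational Mathematics*, 22:905–966, 2022.
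15. M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proceedings of the Royal Society A*, 476:20190630, 2020.
16. R. Kruse, N. Polydorides, and Y. Wu. Application of randomized quadrature formulas to the finite element method for elliptic equations. arXiv:1908.08901, 2019.
17. X. Li and J. Liu. A multilevel approach towards unbiased sampling of random elliptic partial differential equations. arXiv:1605.06349, 2016.
18. N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17:189–206, 1963.
19. H. Moulinec and P. Suquet. A numerical method for computing the overall response of nonlinear composites with complex microstructure. *Computer Methods in Applied Mechanics and Engineering*, 157:69–94, 1998.
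20. B. Peherstorfer. Multifidelity Monte Carlo estimation with adaptive low-fidelity models. *SIAM/ASA Journal on Uncertainty Quantification*, 7:579–603, 2019.
21. B. Peherstorfer, M. Gunzburger, and K. Willcox. Convergence analysis of multifidelity Monte Carlo estimation. *Numerische Mathematik*, 139:683–707, 2018.
22. B. Peherstorfer, K. Willcox, and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. *SIAM Journal on Scientific Computing*, 38:A3163–A3194, 2016.
23. R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. Fast local computation algorithms. In *Innovations in Computer Science*, pages 223–238, 2011.
24. D. Schaden and E. Ullmann. Asymptotic analysis of multilevel best linear unbiased estimators. arXiv:2012.03658, 2020.
25. E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.
26. J. Talbot, D. Cline, and P. Egbert. Importance resampling for global illumination. In *Eurographics Symposium on Rendering*, pages 139–146, 2005.
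27. E. Tang. A quantum-inspired classical algorithm for recommendation systems. In *ACM Symposium on Theory of Computing*, pages 217–228, 2019.
28. M. Ulbrich. *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*. SIAM, 2011.
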